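# Many Ellipsoids for the Price of One: Optimal Regret for Linear Bandits over Hulls of Curved Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial linear bandits over the convex hull of $M$ origin-symmetric curved sets in $\mathbb R^d$, such as ellipsoids or linear images of $\ell_p$ balls with $p\in(1,2]$. Regret $\tilde O(\sqrt{dT})$ is known for one such ball and for polytopes with few vertices. A hull is in general neither strongly convex nor a polytope, and existing methods give only $\tilde O(d\sqrt T)$ once $M\ge d$. We achieve $\tilde O(\sqrt{dT\log 2M})$ and prove a matching lower bound. In particular, every hull of polynomially many ellipsoids has minimax regret $\tilde\Theta(\sqrt{dT})$. We also determine, up to logarithmic factors, the minimax regret of adversarial bilinear bandits, that is, of the $m\times n$ nuclear-norm ball, for all $m\le n$ and every horizon. For large $T$ it is $\tilde\Theta(\sqrt{(mn+m^3)T})$, whereas the best earlier bound was $\tilde O(n\sqrt{mT})$.

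## 1 Introduction

We study which action sets make adversarial linear bandits easy. Regret $\tilde O(d\sqrt T)$ is possible on every $d$-dimensional set. Dani, Hayes and Kakade (2007) asked whether bandit feedback ever costs more than a factor $\sqrt d$ over full information, and Shamir (2015) showed that it can: a cylinder already forces regret of order $d\sqrt T$. It has since been open which sets admit the better rate $\sqrt{dT}$.

Two sufficient conditions are known. The first is having few extreme points: exponential weights over $M$ points has regret $O(\sqrt{dT\log M})$ (Bubeck, Cesa-Bianchi and Kakade, 2012). The second is curvature around the origin: mirror descent has regret $\tilde O(\sqrt{dT})$ on the Euclidean ball and on $\ell_p$ balls with $p\in(1,2]$ (Bubeck et al., 2012; Bubeck, Cohen and Li, 2018).

The standard norms for structured sparsity and low rank satisfy neither condition. Their unit balls have flat faces and a continuum of extreme points. Each is, however, a convex hull of centered Euclidean balls. This leads to our question: *can the two conditions be combined, so that a hull of $M$ curved sets is no harder than $M$ points?*

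We show that they can. Section 3 gives a recipe for combining learners that work on different sets, and applies it to ellipsoids. Section 4 treats general curved sets and gives matching lower bounds. Section 5 covers bilinear bandits, sparse vectors and high-probability guarantees. The table lists rates for large $T$, without factors logarithmic in $d$ and $T$.

| Action set | Earlier upper bound | Minimax regret |
|---|---|---|
| Worst hull of $M\ge d$ ellipsoids | $d\sqrt T$ | $\sqrt{dT\min\{d,\log M\}}$ |
| Any hull of $\mathrm{poly}(d)$ ellipsoids | up to $d\sqrt T$ | $\sqrt{dT}$ |
| $m\times n$ nuclear-norm ball, $m\le n$ | $n\sqrt{mT}$ | $\sqrt{(mn+m^3)T}$ |

**High-level ideas.** A learner on a curved set occasionally plays a random point of an inscribed ellipsoid, which we call a probe. The loss of a probe is typically of order $1/\sqrt d$, so it carries little noise.

We run one learner on each set and pool all their probes into a single estimator. This estimator may be very poor for an individual learner. But the learners' stability terms, averaged with the probabilities of following them, add up to the trace of a matrix dominated by a multiple of the identity. The average is therefore $O(d)$, whatever the shapes and the number of the sets. The meta algorithm subtracts each stability term from the corresponding learner's loss, and so pays only this average.

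For sets other than ellipsoids, another learner's probe can have a very large dual norm. We avoid dual norms by smoothing each potential and letting each learner probe the ellipsoid defined by its own Hessian.

**Related work.** Cancelling a base learner's stability term with a negative bias under exponential weights is due to Luo, Zhang, Zhao and Zhou (2022), who build on Foster, Gentile, Mohri and Zimmert (2020). The use of separate estimators at the base and meta levels is also theirs. In their application, all base learners share one action set and one probe distribution.

Our radial potential and sampling rule come from Bubeck et al. (2012). Kerdreux, Roux, d'Aspremont and Pokutta (2021) extended them to a single smooth, strongly convex set, with constants that depend on its position. High-probability bounds are known for finite sets (Zimmert and Lattimore, 2022) and for the Euclidean ball (Mayo, 2026). Appendix A explains why existing methods lose polynomial factors on hulls.

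Bandit PCA is the symmetric counterpart of square bilinear bandits. Its rate is $m^{3/2}\sqrt T$ (Kotłowski and Neu, 2019; Blanchard, Ostrovskii and Saha, 2026), and we claim no novelty for that exponent. Our lower bounds place noise along a direction that is costly to avoid, as do Shamir (2015) and Bubeck et al. (2018).

## 2 Problem Setup and Notations

**Problem setup.** Let $K_1,\dots,K_M\ne\{0\}$ be compact, convex, origin-symmetric subsets of $\mathbb R^d$, possibly of lower dimension. Assume that $X=\bigcup_iK_i$ spans $\mathbb R^d$, and let $K=\mathrm{conv}X$. Write $h_i(\theta)=\max_{x\in K_i}\langle x,\theta\rangle$ and $h=\max_ih_i$.

In each of $T\ge3$ rounds, an adversary picks $\ell_t$ with $h(\ell_t)\le1$. It may use past actions and its own randomness. The learner simultaneously picks $x_t$ and observes only $\langle x_t,\ell_t\rangle$. Define
$$\mathrm{Reg}(u)=\sum_{t=1}^T\langle x_t-u,\ell_t\rangle,\qquad R_T(K)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{u\in K}\mathbb E[\mathrm{Reg}(u)].$$
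By linearity it suffices to consider $u\in X$. Our algorithms play only in $X$, and our lower bounds hold even if the learner may play anywhere in $K$.

We call $K_i$ **$\kappa$-round** if $\psi_i=h_i^2/2$ is differentiable and, for all $\theta$ and $z$,
$$\psi_i(\theta+z)\le\psi_i(\theta)+\langle\nabla\psi_i(\theta),z\rangle+\tfrac\kappa2h_i(z)^2. \tag{1}$$
By convex duality, this says that $\frac12\|\cdot\|_{K_i}^2$ is $(1/\kappa)$-strongly convex with respect to the gauge $\|\cdot\|_{K_i}$ on the span of $K_i$. Ellipsoids and segments are $1$-round. For $p\in(1,2]$, the $\ell_p$ and Schatten-$p$ balls are $\frac1{p-1}$-round (Ball, Carlen and Lieb, 1994). Linear images preserve roundness.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $S^+$ for the pseudoinverse of $S$. The expectation $\mathbb E_t$ conditions on the past and on $\ell_t$. Tildes hide factors polylogarithmic in $d$ and $T$, but never in $M$.

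The centered ellipsoids inside $K_i$ are the sets $Q^{1/2}\mathbb B$ with $Q$ in the compact convex set
$$\mathcal Q_i=\{Q\succeq0:\ \theta^\top Q\theta\le h_i(\theta)^2\text{ for all }\theta\}.$$
To **probe** $Q$ means to play $Q^{1/2}U$, with $U$ uniform on the unit sphere.

Fix a finitely supported distribution $\pi$ on $\bigcup_i\mathcal Q_i$ whose mean $Q_0$ is invertible and satisfies
$$\mathrm{tr}(QQ_0^{-1})\le d\quad\text{for all }Q\in\textstyle\bigcup_i\mathcal Q_i. \tag{2}$$
One exists, because (2) is the optimality condition for maximizing $\log\det$ over $\mathrm{conv}\bigcup_i\mathcal Q_i$. Let $\rho=\max_{x\in X}x^\top Q_0^{-1}x$. Since $xx^\top\in\mathcal Q_i$ for $x\in K_i$, we have $\rho\le d$. Averaging over a probe of $Q\sim\pi$ gives $\rho\ge1$.

## 3 Pooling Probes across Many Sets: A Recipe

We assign one base learner to each $K_i$ and combine them as follows.

> **Protocol 1.** Input: $\beta\in(0,\frac12]$, $\varepsilon\in(0,\frac18]$ and $\lambda>0$. Let $p_1$ be uniform on $[M]$. In round $t$:
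>
> 1. Learner $i$ submits $y_{t,i}\in K_i$, $Q_{t,i}\in\mathcal Q_i$ and $\gamma_{t,i}\in[0,1]$. Its mean action is $a_{t,i}=(1-\gamma_{t,i})y_{t,i}$.
> 2. With probability $\beta$, probe $Q\sim\pi$. Otherwise draw $i\sim p_t$; then probe $Q_{t,i}$ with probability $\gamma_{t,i}$, and play $y_{t,i}$ with the remaining probability.
> 3. Form
> $$\bar Q_t=\beta Q_0+(1-\beta)\sum_ip_{t,i}\gamma_{t,i}Q_{t,i},\qquad \hat\ell_t=\mathbf 1\{\text{probe}\}\,d\,\langle x_t,\ell_t\rangle\,\bar Q_t^{-1}x_t,$$
> $$S_t=(1-\beta)\sum_ip_{t,i}(1-\gamma_{t,i})y_{t,i}y_{t,i}^\top,\qquad \bar\ell_t=\mathbf 1\{\text{no probe}\}\,\langle x_t,\ell_t\rangle\,S_t^+x_t.$$
> Send $\hat\ell_t$ to all learners.
> 4. Let $v_{t,i}=\min\{3a_{t,i}^\top\bar Q_t^{-1}a_{t,i},\ a_{t,i}^\top S_t^+a_{t,i}\}$. Let $\tilde c_{t,i}=\langle a_{t,i},\hat\ell_t\rangle$ if the first term is the minimum, and $\tilde c_{t,i}=\langle a_{t,i},\bar\ell_t\rangle$ otherwise.
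> 5. If $\varepsilon v_{t,i}\le1$, let $\hat c_{t,i}$ be $\tilde c_{t,i}$ clipped to $[-1/\varepsilon,1/\varepsilon]$. Otherwise let $\hat c_{t,i}=0$.
> 6. With $\nu_{t,i}=\min\{1,\varepsilon v_{t,i}\}$ and $\omega_{t,i}=\gamma_{t,i}\mathrm{tr}(Q_{t,i}\bar Q_t^{-1})$, update
> $$p_{t+1,i}\propto p_{t,i}\exp\big(-\varepsilon(\hat c_{t,i}-\nu_{t,i}-\lambda\omega_{t,i})\big).$$

The term $\nu_{t,i}$ compensates for clipping. The term $\omega_{t,i}$ measures how noisy the pooled estimator is for learner $i$.

Let $k\in[d]$ be a known bound on $\dim\mathrm{span}\{y_{t,i}:i\in[M]\}$, valid in each round, and set
$$V=\min\{2k,\ 3\rho/\beta\}.$$
The choice $k=d$ is always valid. The next two lemmas are proved in Appendix B.

**Lemma 1.** *In every round:*

- *(a) $\mathbb E_t\hat\ell_t=\ell_t$ and $\mathbb E_t[\hat\ell_t\hat\ell_t^\top]\preceq3\bar Q_t^{-1}$.*
- *(b) $\omega_{t,i}\le d/\beta$ and $\langle p_t,\omega_t\rangle\le2d$.*
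- *(c) $\mathbb E_t\tilde c_{t,i}=\langle a_{t,i},\ell_t\rangle$, $\mathbb E_t\tilde c_{t,i}^2\le v_{t,i}$ and $\langle p_t,v_t\rangle\le V$.*

**Lemma 2.** *Suppose $\lambda d\le\beta$. There are positive random variables $Z,Z_1,\dots,Z_M$, each of mean at most one, such that for all $j$ and $u\in K_j$,*
$$\sum_t\langle\mathbb E_tx_t-u,\ell_t\rangle\le\frac{\log(MZZ_j)}\varepsilon+(3\varepsilon V+4\lambda d+\beta)T+\underbrace{\sum_t\langle a_{t,j}-u,\ell_t\rangle-\lambda\sum_t\omega_{t,j}}_{\mathrm{Excess}_j(u)}.$$

**A recipe.** By Jensen's inequality, $\mathbb E\log(ZZ_j)\le0$. So only the excess remains to be controlled, which we do in three steps.

- **Step 1.** Choose a potential whose gradient is $a_{t,i}$ and lies a relative distance $\gamma_{t,i}$ inside $K_i$.
- **Step 2.** Choose $Q_{t,i}$ so that the potential's second-order term is at most a multiple of $\gamma_{t,i}Q_{t,i}$.
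- **Step 3.** Choose $\lambda$ to cancel that term, using Lemma 1(a).

**A first example.** Let $K_i=A_i\mathbb B$ with $A_i\succeq0$. The function $\Phi(\theta)=\|\theta\|-\log(1+\|\theta\|)$ is a concave function of $\|\theta\|^2/2$, with derivative $\gamma=1/(1+\|\theta\|)$. Hence, for every $z$,
$$\Phi(\theta+z)\le\Phi(\theta)+\langle\gamma\theta,z\rangle+\tfrac\gamma2\|z\|^2.$$
The tangent to the logarithm at $T$ also gives
$$r-\log(1+r)\ge(1-1/T)\,r-\log T\qquad(r\ge0). \tag{3}$$
For arbitrary vectors $g_t$, let $\theta_t=-\eta\sum_{s<t}g_s$, $\gamma_t=1/(1+\|\theta_t\|)$ and $w_t=\gamma_t\theta_t$, so that $\|w_t\|=1-\gamma_t$. Telescoping yields
$$\sum_t\langle w_t-w,g_t\rangle\le\frac{\log T}\eta+\frac\eta2\sum_t\gamma_t\|g_t\|^2\qquad\text{whenever }\|w\|\le1-1/T. \tag{4}$$

Learner $i$ runs this rule on $g_t=A_i\hat\ell_t$. It submits $\gamma_t$, the matrix $A_i^2$, and the point $A_i\theta_t/\|\theta_t\|$ (zero if $\theta_t=0$). Its mean action is then $A_iw_t$.

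Lemma 1(a) gives $\mathbb E_t[\gamma_t\|g_t\|^2]\le3\omega_{t,i}$. With $\lambda=3\eta/2$, the expected excess is therefore at most $1+\eta^{-1}\log T$. Take $\eta=\sqrt{\log T/(dT)}$, $\beta=\lambda d$ and $\varepsilon=\sqrt{\log(2M)/(dT)}$. Lemma 2 gives
$$R_T(K)=O\big(\sqrt{dT\log(MT)}\big).$$
Here and below, if a prescribed parameter exceeds its allowed range, the claimed bound already follows from $\mathrm{Reg}(u)\le2T$. After preprocessing, one round costs $O(Md^2+d^3)$ operations.

## 4 Optimal Regret for Hulls of Round Sets

Now suppose that every $K_i$ is $\kappa$-round. Inequality (1) bounds stability by $h_i(\hat\ell_t)^2$, but Lemma 1 controls only quadratic forms of $\hat\ell_t$ fixed before the round. We bridge the two with Gaussian smoothing of the potential, a standard tool in online learning (Abernethy, Lee, Sinha and Tewari, 2014).

Let $\Lambda=\log T$ and
$$\eta=\sqrt{\frac{\Lambda}{\kappa dT}},\qquad\sigma=\frac{\Lambda}{\sqrt{\kappa d}},\qquad\beta_0=72\Lambda\sqrt{\frac{\kappa d}T}.$$

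**Step 1.** With $G\sim\mathcal N(0,\sigma^2Q_0^{-1})$, define
$$\Psi_i(\theta)=\mathbb E\,\psi_i(\theta+G),\qquad r_i=\sqrt{2\Psi_i},\qquad\Phi_i=r_i-\log(1+r_i).$$
All learners share the vector $\theta_t=-\eta\sum_{s<t}\hat\ell_s$. Learner $i$ submits $y_{t,i}=\nabla r_i(\theta_t)$ and $\gamma_{t,i}=1/(1+r_i(\theta_t))$.

**Step 2.** Learner $i$ submits the rescaled Hessian $Q_{t,i}=\nabla^2\Psi_i(\theta_t)/\kappa$. Roundness ensures that this ellipsoid lies in $K_i$. Smoothing ensures that it changes little in one step.

**Step 3.** Set $\lambda=12\eta\kappa$ and $\varepsilon=\min\{\frac18,\sqrt{\log(2M)/(VT)}\}$.

**Theorem 3.** *For every $\beta\in[\beta_0,\frac12]$, this algorithm satisfies*
$$\max_{u\in K}\mathbb E[\mathrm{Reg}(u)]=O\Big(\beta T+\sqrt{\min\{k,\rho/\beta\}\,T\log2M}\Big).$$
*Consequently,*
$$R_T(K)=O\Big(\sqrt{\kappa dT}\log T+\min\big\{\sqrt{kT\log2M},\ (\rho T^2\log2M)^{1/3}\big\}\Big). \tag{5}$$
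*In particular, $R_T(K)=\tilde O\big(\sqrt{dT(\kappa+\log M)}\big)$.*

Thus curvature and cardinality contribute additively. Together with the general $\tilde O(d\sqrt T)$ bound, this is optimal in all parameters.

**Theorem 4.**

- *(a) Every origin-symmetric convex body $K\subset\mathbb R^d$ has $R_T(K)=\tilde\Omega(\min\{T,\sqrt{dT}\})$.*
- *(b) For all $d\ge2$, $M\ge1$, $\kappa\ge1$ and $T\ge d^4$, some hull of at most $M$ $\kappa$-round sets has*
$$R_T(K)=\tilde\Omega\Big(\sqrt{dT\min\{d,\kappa+\log M\}}\Big).$$

The proofs are in Appendices C and E. When $M$ is polynomial in $d$ and $\kappa$ is polylogarithmic, the two theorems give $R_T(K)=\tilde\Theta(\min\{T,\sqrt{dT}\})$ for each individual hull. This covers the latent group lasso ball (Jacob, Obozinski and Vert, 2009) with polynomially many groups, whatever their sizes, weights and overlaps.

## 5 Extensions to Low Rank, Sparsity and High Probability

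The results of this section are proved in Appendix D.

### 5.1 Bilinear bandits

Let $m\le n$. The learner picks $w_t\in\mathbb R^m$ and $z_t\in\mathbb R^n$ of norm at most one. It observes only its loss $w_t^\top L_tz_t$, where $\|L_t\|_{\rm op}\le1$. The convex hull of the actions $wz^\top$ is the nuclear-norm ball, of dimension $d=mn$.

**Theorem 5.** *For all $m\le n$ and all $T$, the nuclear-norm ball has*
$$R_T=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{mnT}+\min\big\{(mT)^{2/3},\ m^{3/2}\sqrt T\big\}\Big\}\Big).$$
*The upper bound uses only actions of rank at most one.*

If $n\ge m^2$, the rate is $\sqrt{dT}$ for every $T\ge d$. If $n<m^2$, there are three nontrivial regimes.

| Horizon | Minimax regret |
|---|---|
| $mn\le T\le n^3/m$ | $\sqrt{mnT}$ |
| $n^3/m\le T\le m^5$ | $(mT)^{2/3}$ |
| $T\ge m^5$ | $m^{3/2}\sqrt T$ |

The proof combines exponentially many learners, one for each $w$ in a net. Because they share $\theta_t$, their proposals in any one round span at most $m^2$ dimensions.

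### 5.2 Sparse unit vectors

The $s$-support ball (Argyriou, Foygel and Srebro, 2012) is the hull of the unit vectors with at most $s$ nonzero entries.

**Theorem 6.** *For $1\le s\le d/2$, the $s$-support ball has $R_T=\tilde\Theta\big(\min\{T,\ (dT^2)^{1/3},\ \sqrt{sdT}\}\big)$.*

### 5.3 High-probability regret

For ellipsoids, we can also compete with a comparator chosen after the game.

**Theorem 7.** *Suppose that every $K_i$ is an ellipsoid, and let $\delta\in(0,1)$. An instance of Protocol 1 guarantees, against any adaptive adversary and with probability at least $1-\delta$,*
$$\max_{u\in K}\mathrm{Reg}(u)=O\Big(\log(T/\delta)\sqrt{dT\log(MT/\delta)}\Big).$$

## 6 Conclusion and Discussions

A hull of $M$ centered sets of bounded roundness is, up to logarithmic factors, no harder than $M$ points. This determines the minimax regret for group-sparse, sparse and low-rank norm balls. It does not classify all sets with $\sqrt{dT}$ regret.

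Two further questions remain. Our running time is linear in $M$, hence exponential in $m$ for bilinear bandits, and a polynomial-time algorithm with the rates of Theorem 5 is open. Our lower bounds use an adversary that reacts to past actions, and we do not know whether all of them hold for oblivious adversaries.

## Appendix A: Other Approaches to Hulls

**Method 1. Discretization.** If each $K_i$ has dimension $r$, exponential weights over a net has regret $\tilde O(\sqrt{dT(r+\log M)})$. This is $d\sqrt T$ when $r$ is proportional to $d$, and $n\sqrt{mT}$ for bilinear bandits.

**Method 2. Black-box combination.** Corral (Agarwal, Luo, Neyshabur and Schapire, 2017) shares no observations between learners. Its guarantee is $\sqrt M$ times that of a base learner, which is $\sqrt{MdT}$ for full-dimensional sets.

**Method 3. Rounding the hull.** Replacing $h$ by $(\sum_ih_i^q)^{1/q}$ gives an $O(\kappa+q)$-round body, at an approximation cost of order $(T\log M)/q$. Balancing this against $\sqrt{qdT}$ gives only a $T^{2/3}$ rate.

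## Appendix B: Omitted Details for Section 3

### B.1 Proof of Lemma 1

We drop the index $t$.

(a) A uniform unit vector satisfies $\mathbb EUU^\top=I/d$ and
$$\mathbb E\big[\langle U,b\rangle^2\langle U,b'\rangle^2\big]=\frac{\|b\|^2\|b'\|^2+2\langle b,b'\rangle^2}{d(d+2)}\le\frac{3\|b\|^2\|b'\|^2}{d^2}.$$
Every $Q\in\mathcal Q_i$ has $\ell^\top Q\ell\le1$. So a probe $x$ of $Q$ satisfies $\mathbb Exx^\top=Q/d$ and $\mathbb E[\langle x,\ell\rangle^2xx^\top]\preceq3Q/d^2$. Weighting each $Q$ by the probability of probing it gives $\bar Q$, and both claims follow.

(b) The first bound follows from $\bar Q\succeq\beta Q_0$ and (2). The second follows from $\sum_ip_i\gamma_iQ_i\preceq2\bar Q$.

(c) For $\langle a_i,\hat\ell\rangle$, the mean and second moment are given by (a). Since $p_i>0$, the vector $a_i$ lies in the range of $S$. Hence $\langle a_i,\bar\ell\rangle$ has mean $a_i^\top S^+S\ell=\langle a_i,\ell\rangle$ and second moment at most $a_i^\top S^+a_i$. The choice between the two estimators does not depend on the current action.

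Finally, $\sum_ip_ia_ia_i^\top\preceq2S$ gives $\langle p,v\rangle\le2\,\mathrm{rank}\,S\le2k$. Also $v_i\le3\rho/\beta$ for every $i$. ∎

### B.2 Proof of Lemma 2

Write $c_{t,i}=\langle a_{t,i},\ell_t\rangle\in[-1,1]$ and $b_{t,i}=\lambda\omega_{t,i}\in[0,1]$. We first show that
$$\mathbb E_t\exp(\pm\varepsilon\hat c_{t,i})\le1\pm\varepsilon c_{t,i}+\varepsilon\nu_{t,i}. \tag{6}$$
Let $\bar x$ denote $x$ clipped to $[-1,1]$. Then $e^{\bar x}\le1+x+x^2$ for every real $x$. With Lemma 1(c), this proves (6) when $\varepsilon v_{t,i}\le1$. Otherwise $\hat c_{t,i}=0$ and $\nu_{t,i}=1$, so (6) is immediate.

Let $N_t=\sum_ip_{t,i}\exp(-\varepsilon(\hat c_{t,i}-\nu_{t,i}-b_{t,i}))$. We have $e^x\le1+1.2x$ on $[0,\frac14]$, and the right side of (6) is at most $1.25$. Therefore
$$\mathbb E_tN_t\le1+\varepsilon\big\langle p_t,-c_t+\nu_t+1.5(\nu_t+b_t)\big\rangle\le\exp\big(\varepsilon\langle p_t,-c_t+3\nu_t+2b_t\rangle\big).$$
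It follows that
$$Z=\prod_tN_t\,e^{\varepsilon\langle p_t,\,c_t-3\nu_t-2b_t\rangle}\qquad\text{and}\qquad Z_j=\exp\Big(\varepsilon\sum_t(\hat c_{t,j}-c_{t,j}-\nu_{t,j})\Big)$$
have mean at most one. Since $p_{T+1,j}\le1$,
$$\prod_tN_t\ge\frac1{MZ_j}\exp\Big(-\varepsilon\sum_t(c_{t,j}-b_{t,j})\Big).$$
Taking logarithms gives
$$\sum_t\big(\langle p_t,c_t\rangle-c_{t,j}\big)\le\frac{\log(MZZ_j)}\varepsilon+\sum_t\langle p_t,3\nu_t+2b_t\rangle-\sum_tb_{t,j}.$$
By Lemma 1, $\langle p_t,3\nu_t+2b_t\rangle\le3\varepsilon V+4\lambda d$. Probes have mean zero, so
$$\langle\mathbb E_tx_t,\ell_t\rangle=(1-\beta)\langle p_t,c_t\rangle\le\langle p_t,c_t\rangle+\beta.$$
Combining these bounds proves the lemma. ∎

### B.3 Size of the Pooled Estimator

**Lemma 8.** *We always have $h(\hat\ell_t)\le d^2/\beta$. If $2(d+1)\le T$ and $\Lambda\ge\log T$, then with conditional probability at least $1-e^{-8\Lambda}$,*
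$$\|Q_0^{1/2}\hat\ell_t\|\le18\Lambda\sqrt d/\beta. \tag{7}$$

*Proof.* The first claim follows from $|x^\top\bar Q_t^{-1}x'|\le\rho/\beta$ for $x,x'\in X$.

For the second, condition on probing $Q$. Every unit vector $e$ satisfies
$$\Pr\big[\langle U,e\rangle^2>18\Lambda/d\big]\le2e^{-9\Lambda}.$$
Apply this to the direction of $Q^{1/2}\ell_t$ and to an orthonormal eigenbasis of $Q^{1/2}Q_0^{-1}Q^{1/2}$, whose trace is at most $d$. Except with probability $e^{-8\Lambda}$, we get
$$\langle x_t,\ell_t\rangle^2\le18\Lambda/d\qquad\text{and}\qquad x_t^\top Q_0^{-1}x_t\le18\Lambda.$$
Now use $\|Q_0^{1/2}\bar Q_t^{-1}Q_0^{1/2}\|_{\rm op}\le1/\beta$. ∎

## Appendix C: Omitted Details for Section 4

Fix a learner $j$ and drop its index from $\psi,\Psi,r,\Phi$. The assumption $\beta_0\le\beta\le\frac12$ implies $\lambda d\le\beta$ and $\kappa d\le T/144^2$.

### C.1 Properties of the Potential

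**Lemma 9.** *For all $\theta$, we have $\nabla r(\theta)\in K_j$, $\nabla^2\Psi(\theta)/\kappa\in\mathcal Q_j$ and $r(\theta)\ge h_j(\theta)$. Moreover, $r(0)\le\Lambda$.*

*Proof.* By convexity and (1), $\nabla\psi$ is Lipschitz and $\nabla^2\psi/\kappa\in\mathcal Q_j$ almost everywhere. Since $\mathcal Q_j$ is closed and convex, it also contains $\nabla^2\Psi(\theta)/\kappa=\mathbb E\nabla^2\psi(\theta+G)/\kappa$.

The function $r$ is positive and smooth. Minkowski's inequality gives $r(\theta+z)\le r(\theta)+h_j(z)$. So $\langle\nabla r(\theta),z\rangle\le h_j(z)$ for all $z$, which means $\nabla r(\theta)\in K_j$. Jensen's inequality gives $r\ge h_j$.

Finally, Gaussian integration by parts and (2) give
$$\frac{\mathrm d}{\mathrm ds}\mathbb E\psi(\sqrt sG)=\frac{\sigma^2}2\,\mathbb E\,\mathrm{tr}\big(\nabla^2\psi(\sqrt sG)Q_0^{-1}\big)\le\frac{\kappa\sigma^2d}2.$$
Integrating over $s\in[0,1]$ yields $r(0)^2\le\kappa\sigma^2d=\Lambda^2$. ∎

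Define
$$D(\theta,z)=\Psi(\theta+z)-\Psi(\theta)-\langle\nabla\Psi(\theta),z\rangle=\int_0^1(1-s)\,z^\top\nabla^2\Psi(\theta+sz)z\,\mathrm ds.$$

**Lemma 10.** *We always have $D(\theta,z)\le\frac\kappa2h_j(z)^2$. If $\chi:=\|Q_0^{1/2}z\|/\sigma\le1/(4\sqrt\Lambda)$, then*
$$D(\theta,z)\le4z^\top\nabla^2\Psi(\theta)z+\tfrac\kappa2h_j(z)^2T^{-8}.$$

*Proof.* The first claim follows from Lemma 9. For the second, fix $s\in[0,1]$ and let $W$ be the likelihood ratio of $G+sz$ with respect to $G$. Then
$$z^\top\nabla^2\Psi(\theta+sz)z=\mathbb E\big[W\,z^\top\nabla^2\psi(\theta+G)z\big]\le e^2z^\top\nabla^2\Psi(\theta)z+\kappa h_j(z)^2\,\mathbb E\big[W\mathbf 1\{W>e^2\}\big].$$
Under the shifted law, $\log W\sim\mathcal N(s^2\chi^2/2,\ s^2\chi^2)$. The last expectation is thus at most $\Pr[\mathcal N(0,1)>4\sqrt\Lambda]\le T^{-8}$. Integrate and use $e^2/2\le4$. ∎

### C.2 Bounding the Excess

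**Lemma 11.** *For every $u\in K_j$, we have $\mathbb E[\mathrm{Excess}_j(u)]\le2\Lambda/\eta+2$.*

*Proof.* Let $z_t=-\eta\hat\ell_t$. The potential $\Phi$ is a concave function of $\Psi$ with derivative $1/(1+r)$, and $\nabla\Phi(\theta_t)=a_{t,j}$. Hence
$$\Phi(\theta_{t+1})\le\Phi(\theta_t)-\eta\langle a_{t,j},\hat\ell_t\rangle+\gamma_{t,j}D(\theta_t,z_t).$$

Lemma 8 gives $h_j(z_t)\le\eta d^2/\beta\le d$. When (7) holds,
$$\frac{\|Q_0^{1/2}z_t\|}\sigma\le\frac{18\eta d\sqrt\kappa}\beta\le\frac1{4\sqrt\Lambda}.$$
Use the second bound of Lemma 10 when (7) holds and the first when it fails. With Lemma 1(a), this gives
$$\gamma_{t,j}\,\mathbb E_tD(\theta_t,z_t)\le12\kappa\eta^2\omega_{t,j}+\kappa d^2T^{-8}=\eta\lambda\omega_{t,j}+\kappa d^2T^{-8}.$$

By Lemma 9 and (3), $\Phi(0)\le\Lambda$ and $\Phi(\theta_{T+1})\ge(1-1/T)\langle u,\theta_{T+1}\rangle-\Lambda$. Telescoping and using unbiasedness,
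$$\mathbb E\sum_t\big\langle a_{t,j}-(1-1/T)u,\ \ell_t\big\rangle\le\frac{2\Lambda}\eta+\lambda\,\mathbb E\sum_t\omega_{t,j}+\frac{\kappa d^2}{\eta T^7}.$$
The last term is at most one. Replacing $(1-1/T)u$ by $u$ costs at most one more. ∎

### C.3 Proof of Theorem 3

Lemmas 2 and 11 give
$$\mathbb E[\mathrm{Reg}(u)]\le\frac{\log M}\varepsilon+3\varepsilon VT+5\beta T+\frac{2\Lambda}\eta+2.$$
The last two terms are $O(\beta_0T)$. The first two are $O(\sqrt{VT\log2M}+\log M)$. Since $V\ge1$, either the square root dominates $\log M$, or it exceeds $T$ and the claim is trivial. This proves the first statement.

To obtain (5), take $\beta=\beta_0$ or $\beta=\max\{\beta_0,(\rho\log(2M)/T)^{1/3}\}$. ∎

## Appendix D: Omitted Details for Section 5

The lower bounds in Theorems 5 and 6 are proved in Appendix E.

### D.1 Upper Bound in Theorem 5

Take a $1/T$-net of the unit sphere of $\mathbb R^m$ that contains the standard basis and has size $M=e^{O(m\log T)}$. For $w$ in the net, let $K_w=\{wz^\top:\|z\|\le1\}$. Moving a rank-one comparator to the net changes its total loss by at most one.

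We have $h_w(\Theta)^2=\langle\Theta,ww^\top\Theta\rangle$, which is the quadratic form of an orthogonal projection of rank $n$. So $\kappa=1$. Averaging these projections over the standard basis gives $Q_0=I/m$. This matrix satisfies (2), and $\rho=m$.

Smoothing adds only a constant to a quadratic form. Hence $\nabla r_w(\Theta)$ is a multiple of $ww^\top\Theta$. For fixed $\Theta$, these matrices lie in $\{A\Theta:A\in\mathbb R^{m\times m}\}$, so $k=m^2$ is valid. Substituting into (5) proves the bound. ∎

### D.2 Upper Bound in Theorem 6

Use the $M=\binom ds\le d^s$ unit balls supported on $s$ coordinates. The average of their projections is $Q_0=(s/d)I$, which satisfies (2) and has $\rho=d/s$. Apply (5) with $k=d$, and note that $\sqrt{dT}\le(dT^2)^{1/3}$ for $T\ge d$. ∎

### D.3 Proof of Theorem 7

We add a bias to each base learner's loss, as is customary for high-probability bounds (Abernethy and Rakhlin, 2009). The analysis uses an auxiliary sequence driven by the estimation error, a device of Nemirovski, Juditsky, Lan and Shapiro (2009).

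**The algorithm.** Let $L=\log(4MT/\delta)$ and $\Lambda=\log(T/\delta)$. Set
$$\eta=\varepsilon=\sqrt{L/(dT)},\qquad\lambda=28\eta,\qquad\beta=72\Lambda\eta d.$$
We may assume $\beta\le\frac12$, which implies the hypotheses of Lemmas 2 and 8.

Fix $j$ with $K_j=A\mathbb B$ and $A\succeq0$. Let $z_t=A\hat\ell_t$ if (7) holds, and $z_t=0$ otherwise. Put $\tau_t=\mathrm{tr}(A^2\bar Q_t^{-1})$ and $\alpha_t=24\eta\tau_t\le\frac13$. Learner $j$ runs the rule from Section 3 on $g_t=z_t+\alpha_tw_t$.

**Moments.** Let $\mu_t=\mathbb E_tz_t$ and $\xi_t=z_t-\mu_t$. By (2), $\|AQ_0^{-1/2}\|_{\rm op}\le\sqrt d$. Lemmas 1 and 8 then give
$$\eta\|z_t\|\le\tfrac14,\qquad\eta\|\xi_t\|\le\tfrac12,\qquad\mathbb E_t\|\xi_t\|^2\le\mathbb E_t\|z_t\|^2\le3\tau_t,\qquad\|\mu_t-A\ell_t\|\le1/T.$$

**The auxiliary sequence.** For the analysis, run the same rule on $-\xi_t-\alpha_tw_t$, and call its iterates $w_t'$ and $\gamma_t'$. Add the two instances of (4). For every $\|w\|\le1-1/T$, we obtain
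$$\sum_t\langle w_t-w,\mu_t\rangle\le\frac{2\log T}\eta+\eta T+\sum_tY_t+\sum_t\alpha_t\langle w_t'-w_t,w_t\rangle, \tag{8}$$
where
$$Y_t=\eta\gamma_t\|z_t\|^2+\eta\gamma_t'\|\xi_t\|^2+\langle w_t'-w_t,\xi_t\rangle.$$

The moment bounds imply $\eta|Y_t|\le\frac32$, $\mathbb E_tY_t\le3\eta\tau_t(\gamma_t+\gamma_t')$, and
$$\mathbb E_tY_t^2\le9\tau_t\big(\gamma_t/16+\gamma_t'/4+\|w_t'-w_t\|^2\big).$$
Use $e^x\le1+x+x^2$ for $x\le\frac32$, and apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-L}$,
$$\sum_tY_t\le\frac L\eta+\sum_t\eta\tau_t\big(4\gamma_t+6\gamma_t'+9\|w_t'-w_t\|^2\big).$$

On the other hand, $\|w_t'\|^2\le1-\gamma_t'$ and $\|w_t\|^2\ge1-2\gamma_t$. Hence
$$\alpha_t\langle w_t'-w_t,w_t\rangle=\frac{\alpha_t}2\big(\|w_t'\|^2-\|w_t\|^2-\|w_t'-w_t\|^2\big)\le\eta\tau_t\big(24\gamma_t-12\gamma_t'-12\|w_t'-w_t\|^2\big).$$
These negative terms absorb everything in (8) that involves the auxiliary sequence. What remains is $28\eta\tau_t\gamma_t=\lambda\omega_{t,j}$. So, simultaneously for all $u\in K_j$,
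$$\mathrm{Excess}_j(u)\le3L/\eta+\eta T+3.$$

**Conclusion.** This bound holds for all $j$ with probability at least $1-\delta/4$. By Markov's inequality, $Z\le4/\delta$ and $\max_jZ_j\le4M/\delta$ with probability at least $1-\delta/2$. By the Azuma–Hoeffding inequality, $\sum_t\langle x_t-\mathbb E_tx_t,\ell_t\rangle\le\sqrt{2TL}$ with probability at least $1-\delta/4$.

On the intersection of these events, Lemma 2 bounds the regret by $O(L/\eta+\beta T)=O(\Lambda\sqrt{dTL})$. ∎

## Appendix E: Lower Bounds

### E.1 A General Construction

Let $K$ be an origin-symmetric convex body with support function $h$. Let $E$ be a subspace of dimension $D\ge1$ whose orthogonal projection $P$ satisfies $\|Px\|\le1$ on $K$. Let $g$ be a standard Gaussian vector in $E$.

**Lemma 12.** *Suppose that $a\in K$, a vector $f\perp E$, a norm $q$ on $E$, and numbers $H>0$, $\Gamma\ge1$, $\alpha\in[0,1]$ satisfy*
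$$h(f)\le1,\qquad\langle a,f\rangle\ge1-\alpha,\qquad a+\{z\in E:q(z)\le1\}\subseteq K,$$
$$\mathbb Eh(g)\le\sqrt H,\qquad\mathbb Eq(g)\le\Gamma D/\sqrt H.$$
*Then, for a universal constant $c>0$,*
$$R_T(K)\ge\frac c{\Gamma\log T}\min\Big\{T,\ \sqrt{HDT},\ (DT^2)^{1/3},\ \sqrt{DT/\alpha}\Big\},$$
*where the last term is omitted if $\alpha=0$.*

*Proof.* Let $\mu=c_0/\sqrt{\log T}$ for a small universal constant $c_0$. Set
$$\tau=\min\Big\{1,\ \sqrt{\tfrac{HD}{8T}},\ \big(\tfrac D{2T}\big)^{1/3},\ \sqrt{\tfrac D{8\alpha T}}\Big\},\qquad\Delta=\frac{2\tau^3T}{\Gamma D}\le1.$$

**An unbounded game.** Draw standard Gaussians $\vartheta,\zeta_1,\dots,\zeta_T$ in $E$ and $\xi_1,\dots,\xi_T$ in $\mathbb R$, all independent. Let $\hat\vartheta_t$ and $C_t$ be the posterior mean and covariance of $\vartheta$, given the learner's random seed and its observations before round $t$. Define
$$\ell_t=(\mu\xi_t-\mu^2\Delta)f+\frac\mu{\sqrt H}\big(\zeta_t-\tau(\vartheta-\hat\vartheta_t)\big),\qquad u=a+\frac{\mu\sqrt H}{\Gamma D}\vartheta.$$
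Extend the learner arbitrarily to observations outside $[-1,1]$.

Given the past, each observation is an affine function of $\vartheta$ plus independent Gaussian noise. So the posterior is Gaussian, and on $E$,
$$C_t^{-1}=I+\sum_{s<t}F_s,\qquad F_s=\frac{\tau^2(Px_s)(Px_s)^\top}{H\langle x_s,f\rangle^2+\|Px_s\|^2},$$
with $F_s=0$ when $Px_s=0$. The mean $\hat\vartheta_t$ is computable from past actions and observations.

Let $N$ be the number of rounds with $\langle x_t,f\rangle<\frac12$. In those rounds $\mathrm{tr}F_t\le\tau^2$, and in the others $\mathrm{tr}F_t\le4\tau^2/H$. Since $(I+F)^{-1}\succeq I-F$ for $F\succeq0$,
$$\mathrm{tr}\,C_t\ge D-4\tau^2T/H-\tau^2N\ge D/2-\tau^2N.$$

The vector $\vartheta-\hat\vartheta_t$ has conditional mean zero, and $\mathbb E\langle\vartheta,\vartheta-\hat\vartheta_t\rangle=\mathbb E\,\mathrm{tr}\,C_t$. Therefore
$$\begin{aligned}\frac{\mathbb E[\mathrm{Reg}(u)]}{\mu^2}&=\Delta\sum_t\mathbb E\langle a-x_t,f\rangle+\frac\tau{\Gamma D}\sum_t\mathbb E\,\mathrm{tr}\,C_t\\&\ge\Delta\Big(\frac{\mathbb EN}2-\alpha T\Big)+\frac{\tau T}{2\Gamma}-\frac{\tau^3T}{\Gamma D}\,\mathbb EN\ \ge\ \frac{\tau T}{4\Gamma}.\end{aligned}$$
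In the last step, the terms with $\mathbb EN$ cancel, and $\Delta\alpha\le\tau/(4\Gamma)$.

**Enforcing the constraints.** Consider the $3T+1$ random variables
$$|\xi_t|,\qquad\frac{h(\zeta_t)}{\sqrt H},\qquad\frac{h(\vartheta-\hat\vartheta_t)}{\sqrt H},\qquad\frac{\sqrt H\,q(\vartheta)}{\Gamma D}.$$
Each is a seminorm of a centered Gaussian vector and has mean at most one. For the third kind this holds conditionally on the past, because $C_t\preceq I$. By Gaussian concentration, each exceeds $1+z$ with probability at most $e^{-z^2/\pi}$.

Thus, for any prescribed constant $C$, a small enough $c_0$ makes all of them at most $1/(4\mu)$, except with probability $T^{-C}$. On that event, $u\in K$ and $h(\ell_t)\le\mu^2+\frac34\le1$ for all $t$.

Now let the adversary switch permanently to zero losses as soon as $h(\ell_t)$ would exceed one, and replace $u$ by $0$ if $u\notin K$. This game coincides with the unbounded one on the event above, and its regret is at most $2T$ in absolute value.

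In the unbounded game, $|\mathrm{Reg}(u)|\le(1+\|u\|_K)\sum_th(\ell_t)$. Symmetry of $K$ gives $\|z\|_K\le q(z)$ on $E$, so this regret has second moment $O(T^2)$. By Cauchy–Schwarz, the two expected regrets differ by $O(T^{1-C/2})$, which is at most one for large $C$.

For each fixed $\vartheta$, the adversary is admissible and the comparator is deterministic. Averaging over $\vartheta$ gives $R_T(K)\ge\mu^2\tau T/(4\Gamma)-1$. Finally, $R_T(K)\ge1$, as one sees from a single loss vector with $h=1$ and a random sign. This absorbs the additive term. ∎

### E.2 Applications

**Theorem 4(a).** We use the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier (see Pisier, 1989, Chapters 2–3). It states that every origin-symmetric convex body in $\mathbb R^d$ has an invertible linear image with
$$\mathbb E\|g\|_K\cdot\mathbb Eh(g)\le Cd\log2d,$$
where $C$ is universal.

Regret is invariant under invertible linear maps. So take this image and scale it to have circumradius one. Apply Lemma 12 with $E=\mathbb R^d$, $a=f=0$, $\alpha=1$, $q=\|\cdot\|_K$, $H=(\mathbb Eh(g))^2\ge2/\pi$ and $\Gamma=O(\log2d)$. The claim follows because $(dT^2)^{1/3}\ge\min\{T,\sqrt{dT}\}$.

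**Theorem 5.** Theorem 4(a) gives the term $\min\{T,\sqrt{mnT}\}$, which suffices when $m=1$.

For $m\ge2$, let $E$ consist of the symmetric traceless matrices in the left $m\times m$ block, so $D\ge m^2/2$. Take $f=[\,I_m\ \ 0\,]$, $a=f/m$, $\alpha=0$ and $q=m\|\cdot\|_{\rm op}$. If $q(z)\le1$, the left block of $a+z$ is positive semidefinite with trace one, so $a+z\in K$.

The vector $g$ is an orthogonal projection of a standard Gaussian $m\times m$ matrix, so $\mathbb E\|g\|_{\rm op}\le2\sqrt m$. Thus $H=4m$ and $\Gamma=8$ are valid. Lemma 12 gives $\tilde\Omega(\min\{T,\ m^{3/2}\sqrt T,\ (mT)^{2/3}\})$. The larger of the two lower bounds proves the claim.

**Theorem 6.** Let $E=\mathbf 1^\perp$, $f=\mathbf 1/\sqrt s$, $a=(\sqrt s/d)\mathbf 1$, $\alpha=0$ and $q=(d/\sqrt s)\|\cdot\|_\infty$. If $q(z)\le1$, then $\sqrt s(a+z)$ has entries in $[0,2s/d]\subseteq[0,1]$ that sum to $s$. It is therefore a convex combination of indicators of $s$-element sets, so $a+z\in K$.

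We have $h\le\sqrt s\|\cdot\|_\infty$ and $\mathbb E\|g\|_\infty\le\sqrt{2\log2d}$. Lemma 12 applies with $H=2s\log2d$ and $\Gamma=4\log2d$.

**Theorem 4(b).** For $T\ge d^4$, both $T$ and $(dT^2)^{1/3}$ are at least $d\sqrt T$. It suffices to obtain the dependence on $M$ and on $\kappa$ separately.

If $M\ge d$, apply Theorem 6 with $s=\min\{\lfloor d/2\rfloor,\lfloor\log M/\log d\rfloor\}$. This ball is a hull of at most $M$ ellipsoids, and its regret is $\tilde\Omega(\sqrt{dT\min\{d,\log M\}})$. If $M<d$, part (a) suffices.

If $\kappa\ge4$, let $\alpha=2/\kappa$. Write $x=(x_1,x')$ and define $K$ by
$$\|x\|_K^2=\max\{x_1^2,\|x'\|^2\}+\alpha\|x\|^2.$$
Since $\|x\|_K^2\le2\|x\|^2$, the function $\frac12\|\cdot\|_K^2$ is $(\alpha/2)$-strongly convex with respect to $\|\cdot\|_K$. So $K$ is $\kappa$-round.

Take $E=e_1^\perp$, $f=e_1$, $a=(1-\alpha)e_1$ and $q=2\|\cdot\|$. For $q(z)\le1$,
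$$\|a+z\|_K^2\le(1-\alpha)^2+5\alpha/4\le1.$$
Lemma 12 with $H=d-1$ and $\Gamma=2$ gives $\tilde\Omega(\sqrt{dT\min\{d,\kappa\}})$. If $\kappa<4$, part (a) again suffices. ∎
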